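\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\NN}{\mathbb{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Impartial Selection with Additive Guarantees\\via Minimum-Cost Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mechanism that selects at most one member of a group from the members' nominations of each other is impartial if nobody's nominations affect whether they are selected themselves. Cembrano, Fischer, Hannon, and Klimm proved that for $n$ individuals with $O(n^{\kappa})$ nominations each, where $\kappa\in[0,1]$, a deterministic impartial mechanism can achieve an additive guarantee of $O(n^{(1+\kappa)/2})$, and of $\sqrt{7.25n}$ if nobody casts more than one nomination. We give a proof of this theorem that takes about a page and requires no analysis of an iterative process. Our mechanism disregards the nominations of a set of individuals that minimizes an explicit cost function. It has no parameters, is impartial on all inputs, and has an additive error of at most $\sqrt{6m}$ when $m$ nominations are cast in total. In particular, the constant $7.25$ improves to $6$. We also give a short pairing argument for the result of the same authors that, with unrestricted nominations, no deterministic impartial mechanism has an additive guarantee below $n-1$.
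\end{abstract}

\section{Introduction}

When a committee elects its chair or a society honors one of its members, the people who vote are also the people who can win. A strong candidate may then profit from withholding support from a rival. \citet{holzman2013} and \citet{alon2011} initiated the study of selection mechanisms that remove this incentive. In their model the nominations form a directed graph on the members of the group, and a mechanism is \emph{impartial} if the selection of a vertex never depends on the edges leaving that vertex. The aim is to select a vertex of large indegree. Following \citet{caragiannis2022}, we measure a mechanism by its additive guarantee, the largest amount by which the indegree of its choice can fall short of the maximum indegree. A mechanism may decline to select, which counts as a choice of indegree zero.

The first sublinear guarantee for a deterministic mechanism is due to \citet{cembrano2024}. Their main theorem provides an impartial mechanism with guarantee $O(n^{(1+\kappa)/2})$ for graphs with $n$ vertices and outdegrees $O(n^\kappa)$, where $\kappa\in[0,1]$, and with guarantee $\sqrt{7.25n}$ for outdegrees at most one.\footnote{We refer throughout to the revised version of their paper. An earlier version has $\sqrt{8n}$.} It is proved by means of \emph{twin threshold mechanisms}, which delete the outgoing edges of one vertex after another. Showing that these mechanisms are impartial is difficult, because changing a single edge can alter the order of the deletions, and this in turn alters later deletions. The proof follows such a chain of effects back and forth between two runs of the mechanism, over three lemmas and four claims, and extracts from it many distinct vertices of large indegree. We are not aware of any other proof of the theorem.

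\subsection{Our Contribution}

We prove the theorem of \citeauthor{cembrano2024} with a mechanism for which no chain of effects has to be followed. It assigns a cost to every set of vertices and deletes the edges leaving a cheapest set. It then selects a vertex of largest remaining indegree, provided that the original indegree of this vertex exceeds the cost. The cost of a set does not depend on the edges leaving the set, and it is at least the indegree of every vertex outside the set. These two properties give impartiality directly. The guarantee follows by comparing a cheapest set with the sets formed by the vertices of largest indegree.

The result is slightly stronger than the original one. A single mechanism, which need not know a bound on the outdegrees, is impartial on all graphs and has error at most $\sqrt{6m}$ on graphs with $m$ edges. The complete proof consists of Lemmas~\ref{lem:impartial} and~\ref{lem:cost} and the few lines that follow them.

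We add three complements, none of which is used in that proof. The mechanism can be evaluated in time $O(n^2)$. The idea behind it also gives a short proof of impartiality for the original twin threshold mechanisms with suitable thresholds. Finally, the lower bounds of \citeauthor{cembrano2024} for deterministic mechanisms, $k$ for outdegrees at most $k\leq n-1$ and $k-1$ if in addition nobody abstains, follow from a direct pairing argument. We do not narrow the asymptotic gap between upper and lower bounds for constant outdegree.

\subsection{Related Work}

The closest work is that of \citet{cembrano2024}, and we take three ideas from it: deleting the edges that leave a small set of strong vertices, selecting the best remaining vertex only if it passes a threshold, and comparing a sum of consecutive integers that bound indegrees from below with the number of edges. What we add is the choice of both the set and the threshold by a single minimization. The principle of disregarding the nominations of possible winners is older. It underlies the partition mechanisms of \citet{alon2011} and \citet{holzman2013}, and the randomized sampling mechanisms of \citet{caragiannis2022}, one of which has guarantee $O(\sqrt n)$ for outdegree one. Additive guarantees for mechanisms that may select several vertices were studied by \citet{cembrano2023}.

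For the lower bounds we use the graphs of \citet{cembrano2024}, their transitions between these graphs, and their insight that the parity of the number of ordered partitions is the obstruction. Splitting off or merging a singleton is a standard involution on ordered partitions. Our only change is to let the mechanism itself define a pairing, which replaces the passage to symmetric randomized mechanisms and a weighted sum of inequalities. The original argument also gives an axiomatic impossibility for randomized mechanisms, which we do not treat.

\section{Preliminaries}

We use the model and notation of \citet{cembrano2024}. Let $\NN=\{1,2,\ldots\}$, and for $n\in\NN$ let $N=[n]=\{1,\ldots,n\}$. Denote by $\calG_n$ the set of loopless directed graphs $G=(N,E)$, by $\calG_n(k)$ the set of those with all outdegrees at most $k$, and by $\calG^+_n(k)$ the set of those with all outdegrees between $1$ and $k$. For $S\subseteq N$ and $v\in N$, write
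\[
  \delta^-_S(v,G)=|\{u\in S:(u,v)\in E\}|.
\]
The indegree of $v$ is $\delta^-(v,G)=\delta^-_N(v,G)$, and $\Delta(G)$ is the largest indegree in $G$. We omit $G$ when only one graph is under discussion. Since each vertex has at most one edge to $v$,
\begin{equation}\label{eq:basic}
  \delta^-_{N\setminus D}(v)\;\leq\;\delta^-(v)\;\leq\;|D|+\delta^-_{N\setminus D}(v)
  \qquad\text{for all } D\subseteq N \text{ and } v\in N.
\end{equation}

A \emph{mechanism} $f$ assigns to each graph $G$ a set $f(G)\subseteq N$ with at most one element; all mechanisms from here on are thus deterministic. Its \emph{error} on $G$ is $\Delta(G)-\delta^-(v,G)$ if $f(G)=\{v\}$, and $\Delta(G)$ if $f(G)=\emptyset$. Call two graphs \emph{$x$-variants} if they have the same edges except possibly for those leaving the vertex~$x$. As there are no loops, $x$ has the same indegree in both. For $\calG'\subseteq\calG_n$, the mechanism is \emph{impartial} on $\calG'$ if $x\in f(G)\Leftrightarrow x\in f(G')$ for all $x\in N$ and all $x$-variants $G,G'\in\calG'$. It is \emph{$\alpha$-additive} on $\calG'$ if its error on every graph in $\calG'$ is at most $\alpha$.

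\section{Minimum-Cost Deletion of Nominations}\label{sec:mechanism}

Suppose for a moment that we were told in advance a small set $D$ containing all serious candidates. We could then delete the edges leaving $D$ and select the member of $D$ with the largest remaining indegree. This would be impartial, and by~\eqref{eq:basic} no indegree would be misjudged by more than $|D|$. In reality $D$ has to be found from the graph, in a way that the winner cannot influence.

The right-hand side of~\eqref{eq:basic} shows how. It bounds the indegree of $v$ without looking at any edge that leaves $D$, by treating the members of $D$ as if they all nominated $v$. A set can thus be certified to contain all serious candidates using only the nominations of vertices outside it. Choosing the set with the best certificate leads to the following result, which contains Theorem~1 of \citet{cembrano2024}.

\begin{theorem}\label{thm:main}
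For every $n\in\NN$, there is a mechanism that is impartial on $\calG_n$ and has error at most $\sqrt{6|E|}$ on every graph $(N,E)\in\calG_n$. It is therefore $\sqrt{6kn}$-additive on $\calG_n(k)$ for every $k\in\NN$. In particular, it is $O(n^{\frac{1+\kappa}{2}})$-additive on $\calG_n(k)$ when $\kappa\in[0,1]$ and $k=O(n^\kappa)$, and $\sqrt{6n}$-additive on $\calG_n(1)$.
\end{theorem}

Define the \emph{cost} of a set $D\subseteq N$ in a graph $G$ as
\[
  c(D,G)=\max\Bigl\{\,2|D|,\ \max_{v\in N\setminus D}\bigl(|D|+\delta^-_{N\setminus D}(v,G)\bigr)\Bigr\},
\]
where the inner maximum is omitted if $D=N$. The term $2|D|$ serves only to improve the constant. To break ties, fix any linear order of the subsets of $N$ in which smaller sets precede larger ones. The \emph{minimum-cost deletion mechanism} is given in Algorithm~\ref{alg:mcd}.

\begin{algorithm}[ht]
  \SetAlgoNoLine
  \KwIn{Graph $G=(N,E)\in\calG_n$.}
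  \KwOut{A set of at most one vertex.}
  $D\gets$ the first subset of $N$ that minimizes $c(D,G)$\;
  $w\gets$ the greatest vertex of $N$ that maximizes $\delta^-_{N\setminus D}(w,G)$\;
  {\bf return} $\{w\}$ if $\delta^-(w,G)>c(D,G)$, and $\emptyset$ otherwise
  \caption{Minimum-cost deletion mechanism}
  \label{alg:mcd}
\end{algorithm}

\begin{lemma}\label{lem:impartial}
The minimum-cost deletion mechanism is impartial on $\calG_n$.
\end{lemma}

\begin{proof}
Let $G,G'\in\calG_n$ be $x$-variants, and let $d$ be the indegree of $x$ in both. By symmetry it suffices to assume that $x$ is selected in $G$ and to show that it is selected in $G'$.

A set that contains $x$ has the same cost in both graphs, because its cost does not involve the edges leaving $x$. A set that does not contain $x$ has cost at least $d$ in both graphs, by~\eqref{eq:basic} with $v=x$. The sets of cost less than $d$ are therefore the same in $G$ and $G'$, have the same costs, and all contain $x$. At least one such set exists because $x$ is selected in $G$. Hence the mechanism chooses the same set $D$ for both graphs, with $x\in D$ and $c(D,G')<d$. Since $x\in D$, the values $\delta^-_{N\setminus D}(v)$ agree in the two graphs for all $v\in N$. So $w=x$ also for $G'$, and $x$ is selected.
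\end{proof}

To bound the error, we show that a graph with few edges has a cheap set.

\begin{lemma}\label{lem:cost}
Let $G=(N,E)\in\calG_n$ and $\gamma=\min_{D\subseteq N}c(D,G)$. Then $|E|\geq\frac38\gamma^2$.
\end{lemma}

\begin{proof}
List the vertices as $v_0,\ldots,v_{n-1}$ in order of nonincreasing indegree. Let $s=\lceil\gamma/2\rceil$, and note that $s\leq\gamma\leq c(\emptyset,G)=\Delta<n$. For $0\leq j<s$, the set of the first $j$ vertices has cost at most $\max\{2j,\,j+\delta^-(v_j)\}$. This cost is at least $\gamma$ while $2j<\gamma$, so $\delta^-(v_j)\geq\gamma-j$. Using $s-1<\gamma/2\leq s$, we obtain
\[
  |E|\;\geq\;\sum_{j=0}^{s-1}(\gamma-j)\;=\;s\Bigl(\gamma-\frac{s-1}{2}\Bigr)\;\geq\;\frac{\gamma}{2}\cdot\frac{3\gamma}{4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The minimum-cost deletion mechanism is impartial by Lemma~\ref{lem:impartial}. Let $D$ and $w$ be its choices for $G=(N,E)$, and let $\gamma=c(D,G)$, so that $|D|\leq\gamma/2$. By~\eqref{eq:basic} and the choice of $w$,
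\[
  \Delta\;\leq\;|D|+\delta^-_{N\setminus D}(w)\;\leq\;\frac{\gamma}{2}+\delta^-(w).
\]
If $w$ is selected, the error is thus at most $\gamma/2$. Otherwise $\delta^-(w)\leq\gamma$, and the error is $\Delta\leq 3\gamma/2$. By Lemma~\ref{lem:cost},
\[
  \frac{3\gamma}{2}\;\leq\;\frac32\sqrt{\frac{8|E|}{3}}\;=\;\sqrt{6|E|}.
\]
The remaining statements hold because graphs in $\calG_n(k)$ have at most $kn$ edges.
\end{proof}

This completes the proof of the main theorem. We close the section with two observations that connect it to iterated deletion and are proved in Appendix~\ref{app:deletion}. The first is that the mechanism does not have to inspect all $2^n$ sets, because the set it chooses can be found greedily.

\begin{proposition}\label{prop:time}
The minimum-cost deletion mechanism can be evaluated on $\calG_n$ in time $O(n^2)$.
\end{proposition}

The second concerns the twin threshold mechanism of \citeauthor{cembrano2024} with thresholds $t\leq T$. Among the vertices it has not yet processed, this mechanism takes one of largest remaining indegree and deletes its outgoing edges, and it repeats this as long as that indegree is at least~$t$. It then selects a vertex of largest remaining indegree among all vertices if that indegree is at least $T$. Ties go to the greater vertex.

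\begin{proposition}\label{prop:twin}
Let $n,k,t,T\in\NN$ satisfy $t\leq T$ and $\sum_{j=t-1}^{T}j>kn$. Then the twin threshold mechanism with thresholds $t$ and $T$ is impartial on $\calG_n(k)$.
\end{proposition}

The hypothesis of Lemma~3 of \citet{cembrano2024}, the central step of their proof, can be written as $t+\sum_{j=t}^{T}j-\min\{T-t,k\}>kn$. For $t<T$ it implies the hypothesis of Proposition~\ref{prop:twin}. For $t=T$ it reads $2T>kn$, so at most one vertex has indegree $T$ or more and impartiality is immediate.

\section{A Short Proof of the Impossibility Result for Approval}\label{sec:lower}

In the approval setting, where outdegrees are unrestricted, the worst-case bound given by Theorem~\ref{thm:main} is linear in $n$. \citeauthor{cembrano2024} showed that this is unavoidable. The following statement combines their Theorems~2 and~3, and for $k=n-1$ its first part says that no impartial mechanism has a better guarantee on $\calG_n$ than the one that never selects.

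\begin{theorem}[\citealp{cembrano2024}]\label{thm:lower}
Let $n,k\in\NN$ with $k\leq n-1$. A deterministic mechanism that is impartial and $\alpha$-additive on $\calG_n(k)$ has $\alpha\geq k$. One that is impartial and $\alpha$-additive on $\calG_n^+(k)$ has $\alpha\geq k-1$.
\end{theorem}

Let $P=(S_1,\ldots,S_r)$ be an ordered partition of a finite set $K$ into nonempty parts. Call $v\in K$ \emph{movable} in $P$ if $S_1\neq\{v\}$. For a movable element $v\in S_i$, define an ordered partition $P^v$ as follows. If $|S_i|\geq2$, replace $S_i$ by the two parts $S_i\setminus\{v\}$ and $\{v\}$, in this order. If $S_i=\{v\}$, merge $S_i$ with $S_{i-1}$. In both cases $P^v\neq P$, the element $v$ is movable in $P^v$, and $(P^v)^v=P$.

\begin{lemma}\label{lem:parity}
Let $K$ be a nonempty finite set. There is no function $g$ that assigns to each ordered partition $P$ of $K$ an element movable in $P$, such that $g(P)=v$ implies $g(P^v)=v$.
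\end{lemma}

\begin{proof}
Let $a_q$ be the number of ordered partitions of a set of $q$ elements, so $a_1=1$. For $q\geq2$ and a fixed element $v$, the map $P\mapsto P^v$ pairs up all ordered partitions except the $a_{q-1}$ with first part $\{v\}$. By induction, every $a_q$ is odd. If $g$ existed, however, the map $P\mapsto P^{g(P)}$ would pair up all ordered partitions of $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For an ordered partition $P=(S_1,\ldots,S_r)$ of a set $K\subseteq N$, let
\[
  E_P=\{(u,v): u\in S_i,\ v\in S_j,\ i\leq j,\ u\neq v\}.
\]
With respect to $E_P$, the vertices in $S_r$ have indegree $|K|-1$, and the vertices of positive indegree are exactly the movable elements of $K$. If $v$ is movable, then $E_P$ and $E_{P^v}$ differ only in edges leaving $v$.

For the first statement let $K=[k+1]$ and $G_P=(N,E_P)$. Then $G_P\in\calG_n(k)$ and $\Delta(G_P)=k$. If $\alpha<k$, the mechanism selects in each $G_P$ a vertex $g(P)$ of positive indegree, which is therefore movable. By impartiality $g(P)=v$ implies $g(P^v)=v$, contradicting Lemma~\ref{lem:parity}.

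For the second statement let $K=[k]$. Form $H_P$ from $(N,E_P)$ by adding all edges from $N\setminus K$ to $K$, and an edge $(u,n)$ for each $u\in K$ that has no outgoing edge in $E_P$. There is at most one such $u$, since any two elements of $K$ are joined by an edge of $E_P$. We have $H_P\in\calG^+_n(k)$ and $\Delta(H_P)=n-1$, and $H_P$ and $H_{P^v}$ are $v$-variants whenever $v$ is movable. Vertices outside $K$ have indegree at most $1\leq n-k$, and an element of $K$ that is not movable has indegree $n-k$. If $\alpha<k-1$, the mechanism selects in each $H_P$ a vertex $g(P)$ of indegree greater than $n-k$, which is therefore movable. Impartiality again contradicts Lemma~\ref{lem:parity}.
\end{proof}

\appendix

\section{Proofs of Propositions~\ref{prop:time} and~\ref{prop:twin}}\label{app:deletion}

Given $G\in\calG_n$, let $D_0=\emptyset$, and for $0\leq i<n$ let $D_{i+1}=D_i\cup\{u_i\}$, where $u_i$ is the greatest vertex that maximizes $\delta^-_{N\setminus D_i}$ over $N\setminus D_i$. A twin threshold mechanism processes the vertices $u_0,u_1,\ldots$ in this order until it stops. For $T\in\NN$, call a set $C\subseteq N$ \emph{$T$-closed} if $|C|+\delta^-_{N\setminus C}(v)<T$ for all $v\in N\setminus C$. The set $D_n=N$ is always $T$-closed.

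\begin{lemma}\label{lem:closed}
Let $p$ be the least index such that $D_p$ is $T$-closed. Then $\delta^-_{N\setminus D_i}(u_i)\geq T-i$ for all $i<p$, and $D_p$ is contained in every $T$-closed set.
\end{lemma}

\begin{proof}
The first claim follows from the choice of $u_i$, as $D_i$ has $i$ elements and is not $T$-closed. For the second, let $C$ be $T$-closed and suppose that $D_i\subseteq C$ for some $i<p$. Then
\[
  |C|+\delta^-_{N\setminus C}(u_i)\;\geq\;|C|+\delta^-_{N\setminus D_i}(u_i)-|C\setminus D_i|\;=\;i+\delta^-_{N\setminus D_i}(u_i)\;\geq\;T,
\]
so $u_i\in C$. By induction, $D_p\subseteq C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
Let $D$ be the set chosen by the mechanism and $\gamma$ its cost. Then $D$ is $(\gamma+1)$-closed, so by Lemma~\ref{lem:closed} it contains a $(\gamma+1)$-closed set of the form $D_p$. As $2|D_p|\leq2|D|\leq\gamma$, the set $D_p$ has cost at most $\gamma$. Ties are broken in favor of smaller sets, so $D=D_p$. Hence $D$ is the first set of minimum cost among $D_0,\ldots,D_n$. If the remaining indegrees are maintained, each of these sets and its cost can be obtained from the previous one in time $O(n)$. Given $D$, the rest of the mechanism takes time $O(n^2)$.
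\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:twin}]
Let $G\in\calG_n(k)$, and let $p$ be as in Lemma~\ref{lem:closed}. Then $p\leq T-t+1$, since otherwise the indegrees of $u_0,\ldots,u_{T-t+1}$ would sum to at least $\sum_{j=t-1}^T j>kn$. It follows that $\delta^-_{N\setminus D_i}(u_i)\geq t$ for all $i<p$. On every graph in $\calG_n(k)$, the mechanism therefore reaches a point at which the processed vertices form the least $T$-closed set.

Now let $G,G'\in\calG_n(k)$ be $x$-variants such that $x$ is selected in one of them, so that $x$ has indegree at least $T$ in both. By~\eqref{eq:basic}, a set that does not contain $x$ is $T$-closed in neither graph. A set that contains $x$ is $T$-closed in one graph if and only if it is in the other. The two graphs thus have the same least $T$-closed set, and it contains $x$. On reaching this set, the two runs have the same processed vertices and the same remaining edges, so they have the same output.
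\end{proof}

\begin{thebibliography}{9}

\bibitem[Alon et~al.(2011)]{alon2011}
N.~Alon, F.~Fischer, A.~D. Procaccia, and M.~Tennenholtz.
\newblock Sum of us: Strategyproof selection from the selectors.
\newblock In \emph{Proceedings of the 13th Conference on Theoretical Aspects of Rationality and Knowledge}, 2011. arXiv:0910.4699.

\bibitem[Caragiannis et~al.(2022)]{caragiannis2022}
I.~Caragiannis, G.~Christodoulou, and N.~Protopapas.
\newblock Impartial selection with additive approximation guarantees.
\newblock \emph{Theory of Computing Systems}, 66, 2022. arXiv:1910.00135.

\bibitem[Cembrano, Fischer, and Klimm(2023)]{cembrano2023}
J.~Cembrano, F.~Fischer, and M.~Klimm.
\newblock Optimal impartial correspondences.
\newblock arXiv:2301.04544, 2023.

\bibitem[Cembrano et~al.(2024)]{cembrano2024}
J.~Cembrano, F.~Fischer, D.~Hannon, and M.~Klimm.
\newblock Impartial selection with additive guarantees via iterated deletion.
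\newblock \emph{Games and Economic Behavior}, 144, 2024. arXiv:2205.08979.
\newblock Abstract in \emph{Proceedings of the 23rd ACM Conference on Economics and Computation}, pages 1104--1105, 2022.

\bibitem[Holzman and Moulin(2013)]{holzman2013}
R.~Holzman and H.~Moulin.
\newblock Impartial nominations for a prize.
\newblock \emph{Econometrica}, 81(1):173--196, 2013.

\end{thebibliography}

\end{document}
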